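# A Path-Following Algorithm for Average-Cost Approximate Dynamic Programming with Polynomial Running Time

Claude

*Autonomous unpublished manuscript*

We give a polynomial-time algorithm for approximate dynamic programming in Markov decision processes (MDPs) with countably many states and unbounded costs. The basis functions must approximate, in relative error, the optimal cost-to-go functions of a one-parameter family of perturbed MDPs, obtained by adding restarts and smoothing the minimum over actions. Under a growth condition on the optimal cost, the algorithm is within a factor $1+\delta$ of optimal from every state. It needs no state-relevance weights, slack function, or distribution for sampling constraints. We derive average-cost and stability guarantees and apply them to multiclass queueing networks. Every MDP that satisfies the growth condition has a suitable basis of polynomial size. Without the smoothing, no efficient algorithm with local access to the model exists.

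*Key words*: approximate dynamic programming; average cost; path following; stability

## 1. Introduction

Approximate dynamic programming (DP) rests on the hope that, if $K$ basis functions can represent optimal costs-to-go, then a good policy can be computed with effort polynomial in $K$, whatever the number of states. The cost-shaping linear program (LP) of de Farias and Van Roy [4] pursues this goal for average-cost problems on countable state spaces. It perturbs the MDP by random restarts, and it bounds the loss of the resulting policy in terms of the best weighted approximation error for the perturbed problem.

**What the cost-shaping LP leaves open.** Three obstacles separate that bound from an efficient algorithm with an a priori guarantee.

- The LP has a constraint for every state and action. The general guarantees for sampling such constraints assume access to the state distribution of an optimal policy [2, 5].
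- The bound contains a mismatch ratio $\theta$ and the mixing time of the computed policy. Both depend on the output, so the bound does not ensure in advance that the policy is even stable.
- The user must supply a restart distribution, a slack function, and a penalty. Automating these choices is posed as an open problem in [4].

**The algorithm and a performance bound.** We remove all three obstacles by changing what the basis is asked to approximate. We replace the minimum in Bellman's equation by a power mean, and we let the restart probability decrease from one to its target value. This produces a path of cost-to-go functions.

Suppose that the optimal cost-to-go is at most $H$ times the one-period cost, and that the basis approximates the path with relative error of order $\delta/(KH^2)$, up to logarithmic factors. Theorem 3.1 gives a controller whose cost is at most $1+\delta$ times the optimum from every state. It examines the model only at states that it reaches in simulation or in operation, and at their successors. Its total planning effort over an infinite run is polynomial.

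**Stability.** If the optimal differential cost grows no faster than the one-period cost, the controller also has nearly optimal average cost in the unperturbed MDP (Theorem 4.1). Other policies may be explosive. No stabilizing policy or Lyapunov function is supplied.

**The hypothesis on the basis.** We ask more of the basis than [4] does: it must approximate a path of functions, and accurately enough to resolve the smoothing. Two results support this hypothesis. First, it places no further restriction on the MDP, since a suitable basis of polynomial size always exists (Theorem 5.1). Second, the perturbed problems of [4] are not enough. Even if all of them are approximated to any fixed inverse-polynomial accuracy, superpolynomially many states may have to be examined (Theorem 5.2).

**Application to queueing control.** The application in [4] is a single queue. We treat arbitrary open multiclass networks. For discounted cost, our constant $H$ depends on neither the load nor the size of the network. For average cost, we combine the controller with a stabilizing rule that takes over when queues are very long.

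**Literature review.** Approximate linear programming is analyzed in [1]. Later work addresses constraint reduction under geometric conditions on the basis [13] and adaptive state-relevance weights [15, 18]. Linear representability of the optimal value function alone does not permit efficient planning [11, 21, 22]. Efficient algorithms are known when the values of all policies are representable [23], or when the span is closed under Bellman backups [24]. Those conditions restrict the MDP itself.

The closest result is due to Foster, Mhammedi, and Rohatgi [8]. They show that entropy regularization makes linear representability of optimal action values sufficient, in finite-horizon problems with bounded rewards and a simulator that can be reset. The idea that smoothing can circumvent the lower bounds is theirs. Gradually increasing the discount factor is known to produce stabilizing controllers for linear systems, and locally for smooth nonlinear ones [19]. To our knowledge, no earlier polynomial-time method gives average-cost or stability guarantees for general MDPs from approximability of optimal cost-to-go functions alone. Section 8 credits the individual techniques.

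**Paper organization.** Section 2 defines the model and the perturbation. Section 3 presents the algorithm and its performance bound, and §4 passes to the unperturbed average cost. Section 5 examines the hypothesis on the basis. Section 6 treats simulators and games, §7 treats queueing networks, and §8 discusses prior work. Proofs are in the appendix.

## 2. Problem formulation

The state space $\mathcal S$ is countable, and there are $A\ge2$ actions. Action $a$ at state $x$ costs $g(x,a)>0$ and leads to $y$ with probability $p_a(x,y)$. Write
$$g_0(x)=\min_a g(x,a),\qquad (P_aJ)(x)=\sum_y p_a(x,y)J(y).$$
Each row $p_a(x,\cdot)$ has at most $D$ nonzero entries; §6 relaxes this. Given a state, an algorithm may *inspect* it, which reveals its costs, transition rows, and basis function values. We count operations on real numbers, including powers and random draws. Logarithms are natural.

### 2.1. Cost criteria

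Policies may be randomized and history dependent. For a discount factor $\alpha\in(0,1)$, let
$$J_u(x)=\mathrm E\Big[\sum_{k\ge0}\alpha^k g(x_k,a_k)\,\Big|\,x_0=x\Big],\qquad \lambda_u=\limsup_{\mathcal T\to\infty}\frac1{\mathcal T}\,\mathrm E\sum_{k<\mathcal T}g(x_k,a_k).$$
Our bounds on $\lambda_u$ hold for every initial state.

Let $(QJ)(x)\in\mathbb R^A$ have coordinates $g(x,a)+\alpha(P_aJ)(x)$. The optimal cost-to-go $J^*$ satisfies $J^*=\min_a(QJ^*)_a$, and it is the least nonnegative function with $J\ge\min_a(QJ)_a$.

In the perturbed MDP of [4], the state is redrawn from a distribution $c$ with probability $1-\alpha$ in each period. We write $\lambda_{\alpha,u}$ for average cost in that MDP. Its optimal value is $\lambda^*_\alpha=(1-\alpha)c^TJ^*$.

**Assumption 2.1.** *For a known $H\ge1$, we have $J^*\le Hg_0$.*

This type of condition is familiar from relaxed dynamic programming [16]. It concerns only the optimal cost. For costs in $[1,G]$, it holds with $H=G/(1-\alpha)$. Sections 4 and 7 verify it in settings with unbounded costs.

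### 2.2. Perturbation via smoothing and restart

Fix an accuracy $\delta\in(0,1]$. For $q\in(0,\infty)^A$, define
$$M(q)=\Big(\sum_a q_a^{-\nu}\Big)^{-1/\nu},\qquad \nu=\Big\lceil\frac{8H\log A}{\delta}\Big\rceil. \tag{1}$$
Note that $\nu\ge5H$ and $A^{-1/\nu}\ge1/2$, and that
$$A^{-1/\nu}\min_a q_a\le M(q)\le\min_a q_a. \tag{2}$$
Replacing the minimum by $M$ therefore shapes the cost at each state by a small fraction of the cost-to-go there. In effect, the unknown cost-to-go serves as its own slack function. One can also read $M(q)$ as $\mathrm E\min_a\xi_aq_a$, where the $\xi_a$ are independent Weibull shocks with mean one and shape $\nu$.

For $t\in[0,1]$, let
$$(S_tJ)(x)=(1-t)g_0(x)+t\,M\big((QJ)(x)\big),\qquad J_t=\lim_{k\to\infty}S_t^k0. \tag{3}$$
Here an additional restart occurs with probability $1-t$ before the decision is made, and only $g_0$ is charged in that event. Lemma A.2 shows that $J_t$ exists and is a fixed point of $S_t$. The path begins at the known function $J_0=g_0$.

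If costs do not depend on the action and the smoothing is omitted, then $J_t$ is the optimal cost-to-go for discount factor $t\alpha$. Up to an additive constant, this is the function $h^*_{t\alpha}$ of [4].

## 3. A path-following approximation

Let $\phi(x)\in\mathbb R^K$ be the vector of basis function values at $x$, and let $B\ge1$ be a scale bound. Let $m$ be the least positive integer such that
$$(3/2)^m>\big(1+9mB^4/\epsilon^2\big)^K,\qquad\text{where}\quad \epsilon=\frac{10^{-5}}{m\nu H}. \tag{4}$$
Then $m=O(K\log(KB\nu))$. Thus $\epsilon$ is of order $\delta/(KH^2)$, up to logarithmic factors.

**Assumption 3.1.** *We have $\|\phi(x)\|_2\le Bg_0(x)$ for all $x$. For each $t\in[0,1]$ there is a vector $r_t$ with $\|r_t\|_2\le B$ and*
$$|\phi(x)^Tr_t-J_t(x)|\le\epsilon J_t(x)\qquad\text{for all }x.$$

### 3.1. The algorithm

The algorithm alternates between simulation and regression. Given a guide with relative error $\Delta$, a rollout estimates $J_t(x)$ with relative bias $O(\nu H\Delta^2)$. Regression extends such estimates to other states and multiplies their error by $O(\sqrt m)$. Because the first step squares the error, it can absorb the loss in the second. Errors therefore do not accumulate along the path.

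Fix a failure probability $\rho\in(0,1)$, and set
$$\Delta=8\sqrt m\,\epsilon,\qquad n=\Big\lceil\frac{32H}{\Delta}\Big\rceil,\qquad L=\Big\lfloor\frac1{2\Delta}\Big\rfloor,\qquad N=\Big\lceil\frac5{\epsilon^2}\log\frac{2mn}{\rho}\Big\rceil.$$
Stage $j\in\{1,\dots,n\}$ is responsible for $J_{j/n}$. It keeps a list of vectors $f_i\in\mathbb R^K$, which starts empty and persists between calls.

**VALUE$(j,x)$.**

1. If $j=0$, return $g_0(x)$.
2. From the list of stage $j$, form $\Sigma=(\epsilon/B)^2I+\sum_if_if_i^T$ and $r=\Sigma^{-1}\sum_if_i$. If $(\phi(x)^T\Sigma^{-1}\phi(x))^{1/2}\le\phi(x)^Tr$, return $\phi(x)^Tr$.
3. Otherwise, let $v$ be the average of $N$ successive calls to ROLLOUT$(j,x)$. Append $\phi(x)/v$ to the list and return $v$.

**ROLLOUT$(j,x)$.** Set $t=j/n$ and $W=1$. Repeat the following steps up to $L$ times, and return $0$ if they have not returned a value.

1. Obtain $v(y)=\text{VALUE}(j-1,y)$ for every successor $y$ of $x$. Set $q=(Qv)(x)$ and $w=\nabla M(q)$.
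2. Compute
$$b=(1-t)g_0(x)+t\sum_aw_ag(x,a),\qquad \pi(y)=t\alpha\sum_aw_ap_a(x,y)v(y),\qquad s=b+\sum_y\pi(y).$$
3. With probability $b/s$, return $Ws$. With probability $\pi(y)/s$, move to $y$ and replace $W$ by $Ws/v(y)$.

**The controller.** At state $x$, obtain $v(y)=\text{VALUE}(n,y)$ for every successor $y$, and take an action that minimizes $(Qv)(x)_a$.

If a list ever reaches length $m$, or an average is zero, the algorithm gives up and acts arbitrarily.

### 3.2. A performance bound

The controller uses random estimates, and with unbounded costs a rare failure could be arbitrarily expensive. We therefore say that it *implements* a policy $u$ if the two can be coupled so that their entire state-action sequences agree with probability at least $1-\rho$.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, there is a function $U$ with $J^*\le U\le(1+\delta)J^*$ such that the controller implements a policy $u$ whose every action satisfies*
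$$g(x,a)+\alpha(P_aU)(x)\le U(x). \tag{5}$$
*This holds however the states presented to the controller are generated, provided they do not anticipate its random draws. In particular,*
$$J_u(x)\le(1+\delta)J^*(x)\ \text{ for every }x,\qquad \lambda_{\alpha,u}\le(1+\delta)\lambda^*_\alpha\ \text{ for every }c.$$
*The controller uses $O(ADK^2)$ operations per period. Its additional work, summed over the whole infinite run, is polynomial in $A$, $D$, $K$, $H$, $1/\delta$, $\log B$, and $\log(1/\rho)$.*

The weights of the last stage change at most $m$ times. Hence the policy is eventually greedy with respect to a single linear combination of the basis functions.

## 4. Average cost and stability in the original MDP

Suppose that $g\ge1$, which can be arranged by adding a constant. Consider any stationary policy $u^\circ$, number $\lambda$, and function $h\ge0$ such that
$$g(x,u^\circ(x))+(P_{u^\circ(x)}h)(x)\le h(x)+\lambda\qquad\text{for all }x. \tag{6}$$
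The main example is a nonnegative solution of the average-cost optimality equation, with $\lambda=\lambda^*$.

**Theorem 4.1.** *Suppose that (6) holds with $h\le zg_0$ and $\lambda\le\bar\lambda$, where $z\ge1$. Let $\delta\le1/4$ and $1-\alpha=\delta/z$. Then Assumption 2.1 holds with $H=z(1+\bar\lambda/\delta)$. Under Assumption 3.1, the controller implements a policy with*
$$\lambda_u\le(1+4\delta)\lambda.$$

The algorithm uses the numbers $z$ and $\bar\lambda$, but neither $h$ nor $u^\circ$. The constant $z$ plays the part of the mixing time of an optimal policy. When $h$ is bounded, one may take $z=\max(1,\sup h)$.

No mixing time of the computed policy appears. If $g_0$ has finite sublevel sets, the bound implies that the time-averaged state distributions are tight, so the controlled system is stable.

## 5. The hypothesis on the basis functions

Approximating the values of all policies can require a basis as large as the state space. Assumption 3.1 never does.

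**Theorem 5.1.** *Under Assumption 2.1, let $k$ be an integer with $k^2\ge132\nu H^3$. The functions $J_0,J_{1/k},\dots,J_1$ approximate every $J_t$ with relative error at most $66\nu H^3/k^2$. Consequently, Assumption 3.1 holds for some basis with $K=O(\nu^2H^4\log\nu)$ and $B=H\sqrt K$.*

The theorem does not say how to find such a basis. It shows that Assumption 3.1 is a condition on the quality of the basis, and not on the structure of the MDP.

By the *unsmoothed path* we mean (3) with the minimum in place of $M$. Approximating it does not suffice.

**Theorem 5.2.** *Fix a positive integer $k$. For every sufficiently large $d$, there is a family of deterministic MDPs with common action-independent costs, discount factor, and basis, such that:*

*(i) $A,B,H,K\le d^{O(k)}$, and Assumption 2.1 holds;*

*(ii) Assumption 3.1 holds for the unsmoothed path, with error $(ABHK)^{-k}$ in place of $\epsilon$;*

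*(iii) a controller that implements, on every member and with $\rho=1/10$, a policy with $J_u\le1.1J^*$ must in the worst case inspect or visit at least $2^d/5$ states during the first $3H$ periods.*

## 6. Simulators and games

Explicit transition probabilities are not essential.

**Theorem 6.1.** *Suppose that rows may have infinite support and can only be sampled. Suppose also that, for a known $\beta$, any two states $y,y'$ in the support of a common row satisfy $g_0(y)\le\beta g_0(y')$. Then the performance guarantees of Theorem 3.1 hold with failure probability $2\rho$. The work in the first $\mathcal T$ periods is at most $\mathcal T$ times a polynomial in $A$, $K$, $H$, $\beta$, $1/\delta$, and $\log(B\mathcal T/\rho)$.*

Unlike the LP approach, the algorithm does not need Bellman's inequality to define a convex set. Suppose that an opponent chooses the action at some states. Let $J^*$ be the least nonnegative solution of Bellman's equation with a maximum at those states. There, replace (1) by $M(q)=(A^{-1}\sum_aq_a^\nu)^{1/\nu}$.

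**Theorem 6.2.** *Under Assumptions 2.1 and 3.1 for this game, the controller implements a strategy whose discounted cost is at most $(1+\delta)J^*$ against every opponent. The work bounds are those of Theorem 3.1.*

## 7. Application: Queueing networks

Consider an open network with $d$ job classes, each served at one station. Arrivals are Poisson, services are exponential, routing is Markovian, and preemption and idling are allowed. The cost $g$ is one plus the number of jobs.

We uniformize with one clock for arrivals and one for each station, and we include in the state the identity of the next clock to ring. This does not change the optimal cost, because a station's choice matters only when its own clock rings. An action names a class to serve or orders idling; an inapplicable action counts as idling. Then $A=d+1$ and $D=O(d^2)$.

The cost changes by at most one per period, so
$$J^*\le\sum_{k\ge0}\alpha^k(g+k)\le\frac{g}{(1-\alpha)^2}.$$
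Theorem 3.1 therefore applies with $H=(1-\alpha)^{-2}$, at every load and network size.

Differential costs in networks grow quadratically, so Theorem 4.1 does not apply. We use the following conditions instead.

**Assumption 7.1.** *The cost $g\ge1$ does not depend on the action, and for some $z\ge4$:*

*(i) if $p_a(x,y)>0$, then $|g(y)-g(x)|\le1$ and, for every $\alpha$, $|J^*(y)-J^*(x)|\le z/(1-\alpha)$;*

*(ii) inequality (6) holds with $\lambda\le z$ and $0\le h\le zg^2$;*

*(iii) a known policy $u_0$ satisfies $g+P_{u_0}V\le V+z$ for some $V$ with $0\le V\le zg^2$.*

Every network above satisfies (i). Indeed, an extra job can be ignored, and a missing job can be simulated. Hence adding a job raises the optimal cost, averaged over the clock, by between $0$ and $1/(1-\alpha)$. One application of Bellman's equation then gives (i) with $z=4$.

Quadratic bounds such as (ii) and (iii) are standard for subcritical networks, with $\lambda=\lambda^*$ and with a MaxWeight rule as $u_0$ [17]. We take $z$ as a parameter and do not estimate it.

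The *safeguarded controller* has a threshold $R$. When $g$ exceeds $R$, it follows $u_0$ until $g\le2z$. At all other times it follows the controller of §3.

**Theorem 7.1.** *There is an absolute constant $C$ with the following property. Under Assumption 7.1, let $\delta\le1/4$, $\tau\ge(z/\delta)^C$, $\alpha=1-1/\tau$, $H=\tau^2$, and $R=\delta\tau/(4z)$. Run the controller of §3 with accuracy $\delta/H$, and suppose that Assumption 3.1 holds for that accuracy. Then the safeguarded controller implements a policy with $\lambda_u\le(1+5\delta)\lambda$.*

## 8. Relation to prior work

The bound of [4] needs an approximation to one function, and it has no explicit dependence on $K$. It presumes that the LP has been solved, and it involves quantities determined by the solution. Theorem 3.1 needs approximations along a smoothed path and loses a factor of about $K$. In return, it bounds both running time and performance in advance. Neither result contains the other. We have not optimized the constants or exponents, which are large.

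Several ingredients come from earlier work.

- Restarts and the use of a weight that grows like the cost-to-go are from [4]. The conference version [3] proposes a path-following method for selecting the parameters of the LP.
- Refreshing an approximate guide by simulation while a parameter changes slowly is the scheme of Jerrum, Sinclair, and Vigoda [10].
- The squaring of the error reflects the relation between policy iteration and Newton's method [20]. Second-order accuracy of smoothed backups is used for planning in [9].
- Multiplicative choice shocks appear in [7]. The rollout adapts approximate zero-variance importance sampling [12].
- Predicting only where the data suffice, and otherwise learning recursively, follows [6, 14, 23].
- The example behind Theorem 5.2 hides a vertex of a hypercube, as do [11, 22].

The contribution here is a scale-free perturbation path on which these tools give a polynomial-time guarantee for infinite horizons, unbounded costs, and inexact bases.

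## Appendix A. Proofs

For positive numbers, vectors, or functions, write $f\sim_\gamma f'$ if $|\log(f/f')|\le\gamma$ in every coordinate.

**Lemma A.1.** *The function $M$ is smooth and positively homogeneous. Its gradient $w=\nabla M(q)$ satisfies $w\ge0$, $w^Tq=M(q)$, and $\sum_aw_a\ge1/2$. If $q'\sim_\gamma q$, then*
$$M(q')\sim_\gamma M(q)\qquad\text{and}\qquad w^Tq'\sim_{\nu\gamma^2}M(q').$$

*Proof.* The numbers $\mu_a=(M(q)/q_a)^\nu$ sum to one, and differentiation gives $w_a=\mu_aM(q)/q_a=\mu_a^{1+1/\nu}$. Hence $w^Tq=M(q)$, and convexity gives $\sum_aw_a\ge A^{-1/\nu}\ge1/2$. Monotonicity and homogeneity give $M(q')\sim_\gamma M(q)$.

Let $d_a=\log(q'_a/q_a)$ and $\bar d=\sum_a\mu_ad_a$. Then
$$\log\frac{w^Tq'}{M(q)}=\log\sum_a\mu_ae^{d_a},\qquad \log\frac{M(q')}{M(q)}=-\frac1\nu\log\sum_a\mu_ae^{-\nu d_a}.$$
By Jensen's inequality and Hoeffding's lemma, the first quantity lies in $[\bar d,\bar d+\gamma^2/2]$ and the second in $[\bar d-\nu\gamma^2/2,\bar d]$. They differ by at most $\nu\gamma^2$. □

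**Lemma A.2.** *Under Assumption 2.1:*

*(i) $J_t$ exists, $S_tJ_t=J_t$, and $g_0/2\le J_t\le J^*$;*

*(ii) if $0\le J\le J^*$ and $|S_tJ-J|\le\kappa g_0$ with $\kappa\le1/4$, then $|J-J_t|\le2\kappa J_t$;*

*(iii) if $|t-t'|\le1/(4H)$, then $J_{t'}\sim_{4H|t-t'|}J_t$.*

*Proof.* (i) The operator $S_t$ is monotone. By (2), $S_t0\ge g_0/2$ and $S_tJ^*\le(1-t)g_0+tJ^*\le J^*$. The iterates from zero thus increase and stay below $J^*$. By monotone convergence, their limit is a fixed point.

(ii) For $\zeta\ge1$ we have $Q(\zeta J)=\zeta QJ-(\zeta-1)g$. The coordinates of $\nabla M$ are nonnegative and sum to at least $1/2$. The mean value theorem and homogeneity therefore give
$$S_t(\zeta J)\le\zeta S_tJ-(\zeta-1)g_0/2. \tag{7}$$
With $\zeta=1/(1-2\kappa)$, the right side is at most $\zeta J$. Hence $S_t^k0\le\zeta J$ for all $k$, and $J\ge(1-2\kappa)J_t$.

For the other direction, let $\zeta=\sup J/J_t$, which is at most $2H$. Suppose that $\zeta>1+2\kappa$. Applying (7) to $J_t$ gives
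$$J\le S_t(\zeta J_t)+\kappa g_0\le\zeta J_t-\Big(\frac{\zeta-1}2-\kappa\Big)g_0.$$
Since $g_0\ge J_t/H$, this contradicts the definition of $\zeta$.

(iii) We have $S_tJ_{t'}-J_{t'}=(t-t')(M(QJ_{t'})-g_0)$ and $0\le M(QJ_{t'})\le Hg_0$. Apply (ii) with $\kappa=H|t-t'|$, and use $|\log(1+y)|\le2|y|$ for $|y|\le1/2$. □

**Lemma A.3.** *Let $t=j/n$. Suppose that every value $v(y)$ supplied to ROLLOUT$(j,x)$ satisfies $v(y)\sim_\Delta J_t(y)$. These values may depend on the past. Then the output $Y$ lies in $[0,3J_t(x)]$, and, conditionally on the history before the call,*
$$|\mathrm EY-J_t(x)|\le800\,\nu H\Delta^2J_t(x)\le\epsilon J_t(x).$$

*Proof.* Let $x_k$ and $W_k$ be the state and weight after $k$ moves. Set $X_k=W_kJ_t(x_k)$ while the rollout continues, and let $X_k$ equal the returned value after it stops in step 3. Thus $X_0=J_t(x)$.

Consider a step from $x_k$, and condition on the past and on the values $v$ supplied for that step. Put $q'=(QJ_t)(x_k)$, so that $q'\sim_\Delta q$. Since $w^Tq=M(q)$,
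$$s=(1-t)g_0(x_k)+tM(q)\sim_\Delta J_t(x_k).$$
This has three consequences.

First, $b\ge g_0(x_k)/2$ and $s\le2Hg_0(x_k)$. The step therefore stops the rollout with probability at least $1/(4H)$.

Second, the ratio $X_{k+1}/X_k$ is either $s/J_t(x_k)$ or $sJ_t(y)/(v(y)J_t(x_k))$. It is at most $e^{2\Delta}$, so $X_k\le3J_t(x)$ for all $k\le L$.

Third, the conditional mean of $X_{k+1}$ is
$$W_k\Big[b+\sum_y\pi(y)\frac{J_t(y)}{v(y)}\Big]=W_k\big[(1-t)g_0(x_k)+t\,w^Tq'\big].$$
By Lemma A.1, this is within a factor $e^{\nu\Delta^2}$ of $X_k$. It therefore differs from $X_k$ by at most $2\nu\Delta^2X_k$.

The expected number of steps is at most $4H$. Summing over steps gives
$$|\mathrm EX_L-J_t(x)|\le24\,\nu H\Delta^2J_t(x).$$
We have $Y=X_L$ unless the rollout fails to stop within $L$ steps. Since $L\ge1/(4\Delta)$ and $e^{-y}\le y^{-2}$ for $y>0$, that event has probability at most
$$e^{-L/(4H)}\le(16H\Delta)^2\le256\,\nu H\Delta^2.$$
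It contributes at most $768\,\nu H\Delta^2J_t(x)$ to the bias. Finally, $800\,\nu H\Delta^2=51200\,m\nu H\epsilon^2\le\epsilon$ by (4). □

**Lemma A.4.** *Fix $j\ge1$ and write $J=J_{j/n}$. Suppose that every average computed at stage $j$ satisfies*
$$|v-J(x)|\le2\epsilon J(x). \tag{8}$$
*Then the list of stage $j$ never reaches length $m$, and every answer satisfies* $\text{VALUE}(j,x)\sim_{7\Delta/8}J(x)$.

*Proof.* Let $r^*=r_{j/n}$, $\phi=\phi(x)$, and $\sigma=(\phi^T\Sigma^{-1}\phi)^{1/2}$. By (8), Assumption 3.1, and Lemma A.2(i), each listed vector satisfies
$$|1-f_i^Tr^*|\le\frac{3\epsilon}{1-2\epsilon}\le4\epsilon,\qquad \|f_i\|_2\le3B.$$
We also have
$$r-r^*=\Sigma^{-1}\Big[\sum_if_i(1-f_i^Tr^*)-(\epsilon/B)^2r^*\Big],\qquad \sum_i(\phi^T\Sigma^{-1}f_i)^2\le\sigma^2.$$
While the list has at most $m$ entries, the Cauchy–Schwarz inequality gives
$$|\phi^T(r-r^*)|\le(4\sqrt m\,\epsilon+\epsilon)\sigma\le\gamma\sigma,\qquad \gamma=5\sqrt m\,\epsilon\le10^{-4}. \tag{9}$$

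If the test in step 2 succeeds, then $|\phi^Tr-J(x)|\le\gamma\,\phi^Tr+\epsilon J(x)$. Hence
$$\frac{1-\epsilon}{1+\gamma}\le\frac{\phi^Tr}{J(x)}\le\frac{1+\epsilon}{1-\gamma},$$
and the logarithm of the ratio is at most $7\sqrt m\,\epsilon=7\Delta/8$ in absolute value. Answers given in step 3 satisfy the same bound, by (8).

If the test fails, (9) gives $\sigma>\phi^Tr\ge(1-\epsilon)J(x)-\gamma\sigma$. The appended vector $f=\phi/v$ then has $f^T\Sigma^{-1}f=\sigma^2/v^2\ge1/2$. Appending it multiplies $\det\Sigma$ by at least $3/2$.

After $m$ additions, the determinant would have grown by a factor of at least $(3/2)^m$. But each eigenvalue would have grown by a factor of at most $1+9mB^4/\epsilon^2$. This contradicts (4). □

**Proof of Theorem 3.1.** Define an *ideal run* in which any average that violates (8) is replaced by the true value $J_{j/n}(x)$. Let $u$ be the policy that this run defines.

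In the ideal run, Lemma A.4 applies at every stage $j\ge1$, and stage $0$ is exact. Lemma A.2(iii) gives $J_{(j-1)/n}\sim_{\Delta/8}J_{j/n}$. Hence Lemma A.3 applies to every rollout.

Condition on the history at the start of an average. Its $N$ terms lie in $[0,3J_t(x)]$, and each has conditional mean within $\epsilon J_t(x)$ of $J_t(x)$. By the Azuma–Hoeffding inequality, the average violates (8) with probability at most
$$2\exp(-2N\epsilon^2/9)\le\frac{\rho}{mn}.$$
The ideal run computes fewer than $mn$ averages. With probability at least $1-\rho$, none is replaced, and the real and ideal runs agree forever.

In the ideal run, the controller uses values $v\sim_\Delta J_1$. Since $e^{2\Delta}\le A^{1/\nu}$, its action $a$ satisfies
$$(QJ_1)(x)_a\le e^{2\Delta}\min_{a'}(QJ_1)(x)_{a'}\le A^{2/\nu}J_1(x)\le J_1(x)+\frac\delta2\,g(x,a). \tag{10}$$
The second inequality uses (2). The third uses $A^{2/\nu}\le1+\delta/(2H)$ and $J_1\le Hg_0$.

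Thus (5) holds with $U=J_1/(1-\delta/2)$, and $U\le(1+\delta)J^*$. At every state, an action that is greedy for $J_1$ also satisfies (10). Therefore $U\ge\min_a(QU)_a$, which implies $U\ge J^*$.

Iterating (5) gives $J_u\le U$. In the MDP with restart distribution $c$, we may assume that $c^TJ^*<\infty$. There, (5) says that the cost plus the expected next value of $U$ is at most $U(x)+(1-\alpha)c^TU$. Summing over periods gives
$$\lambda_{\alpha,u}\le(1-\alpha)c^TU\le(1+\delta)\lambda_\alpha^*.$$

It remains to count operations. Any run computes at most $mn$ averages in total, across all levels of the recursion. Each involves at most $NL$ rollout steps, and each step makes at most $AD$ calls to VALUE. If $\Sigma^{-1}$ and $r$ are stored, a call costs $O(K^2)$, apart from any average that it triggers, which is counted separately. The total additional work is $O(mnNLADK^2)$. □

**Proof of Theorem 4.1.** By (6) and $h\ge0$, the function $J=h+\lambda/(1-\alpha)$ satisfies $J\ge\min_a(QJ)_a$. Hence
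$$J^*\le h+\frac{\lambda}{1-\alpha}. \tag{11}$$
Since $g\ge1$, the right side is at most $Hg_0$.

Under $u$, inequality (5) shows that each $\mathrm EU(x_k)$ is finite. Summing (5) over periods and using (11) gives
$$\mathrm E\sum_{k<\mathcal T}g(x_k,a_k)\le U(x_0)+(1-\alpha)\,\mathrm E\sum_{k<\mathcal T}U(x_k)\le U(x_0)+(1+\delta)\Big[\lambda\mathcal T+\delta\,\mathrm E\sum_{k<\mathcal T}g(x_k,a_k)\Big].$$
It follows that $\lambda_u\le(1+\delta)\lambda/(1-\delta-\delta^2)$. For $\delta\le1/4$, this is at most $(1+4\delta)\lambda$. □

**Proof of Theorem 5.1.** Write $t=(1-\omega)t_0+\omega t_1$, where $t_0<t_1$ are adjacent grid points and $\omega\in[0,1]$. Put
$$\bar J=(1-\omega)J_{t_0}+\omega J_{t_1},\qquad F_i=M(QJ_{t_i})\le Hg_0,\qquad \bar F=(1-\omega)F_0+\omega F_1.$$
Let $\gamma=4H/k$. By Lemma A.2(iii), $QJ_{t_i}\sim_\gamma Q\bar J$ and $|F_1-F_0|\le\gamma Hg_0$.

Let $w=\nabla M(Q\bar J)$. Lemma A.1 gives $|w^TQJ_{t_i}-F_i|\le2\nu\gamma^2Hg_0$. Averaging over $i$ gives $|M(Q\bar J)-\bar F|\le2\nu\gamma^2Hg_0$. The fixed-point equations for $J_{t_0}$ and $J_{t_1}$ give
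$$\bar J=(1-t)g_0+t\bar F+\frac{\omega(1-\omega)}{k}(F_1-F_0).$$
Hence $|S_t\bar J-\bar J|\le33\nu H^3g_0/k^2$, and Lemma A.2(ii) gives the error bound.

For this basis, $K=k+1$, the coefficient vectors have norm at most one, and $\|\phi\|_2\le H\sqrt Kg_0$. The tolerance in (4) is at least a constant times $1/(k\nu H\log(k\nu))$. It exceeds $66\nu H^3/k^2$ when $k$ is a sufficiently large multiple of $\nu^2H^4\log\nu$. □

**Proof of Theorem 5.2.** Let $\ell=5k+1$, $\Lambda=d^\ell$, $H=4\Lambda$, and $\alpha=1-1/H$.

*The family.* The states are the vertices of $\{-1,1\}^d$, a corridor of $\Lambda-1$ states, and an absorbing state at the end of the corridor. The absorbing state costs $1$ and every other state costs $2$. In the corridor, every action advances one step.

At a vertex, the controller may flip one coordinate or try to exit. In the member indexed by a vertex $v$, an exit from $v$ enters the corridor. An attempted exit from any other vertex leaves the state unchanged. Costs never increase along a path, so $J^*\le Hg_0$.

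*The basis.* Use an indicator for each of the $\Lambda$ states off the cube. Add the multilinear monomials of degree at most $\ell$ on the cube, extended by zero. For large $d$, we have $K\le3d^\ell$.

Let $y(x)=(d-v^Tx)/2$ be the Hamming distance to $v$. For $t>0$, write $t\alpha=e^{-\gamma}$. On the cube, the unsmoothed path is
$$\frac{2-e^{-\gamma\Lambda}e^{-\gamma y(x)}}{1-t\alpha}.$$
Replacing $e^{-\gamma y}$ by its Taylor polynomial of degree $\ell$ gives a function in the span. Its relative error is at most
$$e^{-\gamma\Lambda}\frac{(\gamma d)^{\ell+1}}{(\ell+1)!}\le\Big(\frac d\Lambda\Big)^{\ell+1}=d^{\,1-\ell^2}.$$
Off the cube, and at $t=0$, the representation is exact.

The approximant is bounded by $3H$. By Parseval's identity, $B=4H\sqrt K$ is therefore a valid scale bound. For large $d$, we have $ABHK\le d^{5\ell}$. Since $\ell^2-1\ge5k\ell$, parts (i) and (ii) follow.

*The lower bound.* Start at any fixed vertex, and let $\sigma$ be the time of absorption. A policy costs $H(2-\mathrm E\alpha^\sigma)$. An optimal policy has $\sigma\le2\Lambda$, so it costs at most $1.5H$.

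A policy within a factor $1.1$ of optimal therefore has $\mathrm E\alpha^\sigma\ge0.35$. Since $\alpha^{3H}<0.05$, it is absorbed by time $3H$ with probability at least $0.3$. A controller that implements it reaches $v$ by that time with probability at least $0.2$.

Until the controller inspects or visits $v$, it behaves exactly as it would if no exit existed. For uniformly random $v$, the probability that $v$ is among the first $I$ states it examines is thus at most $I/2^d$. Hence $I\ge2^d/5$. □

**Proof of Theorem 6.1.** Answer each request for a row with the empirical distribution of fresh samples. Associate with the request the function $J_t$ of the rollout that made it, or $J_1$ if the controller made it.

By Lemma A.2(i), $J_t(y)\le2H\beta(P_aJ_t)(x)$ on the support of the row. Use $O(H^2\beta^2\Delta^{-4}\log(2i/\rho))$ samples for the $i$th request. By Hoeffding's inequality, the empirical mean of $J_t$ is then within a factor $e^{\Delta^2}$ of the true mean, except with probability $\rho/(2i^2)$. These probabilities sum to less than $\rho$. In the ideal run, resample whenever this accuracy fails.

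In Lemma A.3, condition also on the empirical rows. The bound on $X_{k+1}/X_k$ becomes $e^{2\Delta+\Delta^2}$, and the factor in the conditional mean becomes $e^{(\nu+1)\Delta^2}$. The stopping probability is still at least $1/(4H)$. The bounds $3J_t(x)$ and $2\nu\Delta^2X_k$ also remain valid, so the lemma is unchanged.

In (10), the factor $e^{2\Delta}$ becomes $e^{2\Delta+2\Delta^2}$, which is still at most $A^{1/\nu}$. The rest of the proof of Theorem 3.1 applies, with the sample size in place of $D$. □

**Proof of Theorem 6.2.** At a state of the opponent, (2) holds with the maximum in place of the minimum.

Lemma A.1 also holds there. Take $\mu_a=q_a^\nu/\sum_{a'}q_{a'}^\nu$, so that $w_a=\mu_aM(q)/q_a$. Then $\sum_aw_a\ge M(q)/\max_aq_a\ge1/2$. The two logarithms in the proof of the lemma both lie in $[\bar d,\bar d+\nu\gamma^2/2]$.

Lemmas A.2–A.4 use no other properties of $M$, so (10) holds for the controller's actions. Every action of the opponent satisfies $(QJ_1)(x)_a\le A^{1/\nu}J_1(x)$. Hence (5) holds in every period, and iterating it proves the claim. □

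**Proof of Theorem 7.1.** Assumption 7.1(i) gives $J^*\le\tau^2g$, as in §7. Consider the ideal run, and define
$$f=J^*-\lambda\tau,\qquad \Lambda=\frac{R^2}{27},\qquad \gamma=\frac{\sqrt{\Lambda/z}}{2z^2\tau^2},\qquad E=e^{\gamma(f-2\Lambda)}.$$
By (11), $-\lambda\tau\le f\le zg^2$. The product $\gamma\Lambda$ is an absolute constant times $\delta^3\tau/z^{11/2}$. For large $C$, we therefore have
$$R>2z,\qquad R^2\ge72z\tau,\qquad \Lambda\ge16z^3,\qquad e^{-\gamma\Lambda/2}\le\delta,\qquad e^{\gamma\Lambda}\ge2z(R+1)^2+9z^3.$$

*Normal operation.* Here $g(x)\le R$. Theorem 3.1 with accuracy $\delta/H$ gives $g+\alpha P_aJ^*\le J^*+\delta g$. Since $P_aJ^*\le\lambda\tau+4zg^2$,
$$P_af-f\le-(1-\delta)g+\lambda+\frac{4zg^2}{\tau}\le\lambda-(1-2\delta)g.$$

If $f(x)\ge\Lambda$, then $g(x)\ge\sqrt{\Lambda/z}\ge4\lambda$, so this drift is at most $-\frac14\sqrt{\Lambda/z}$. Increments of $f$ are bounded by $z\tau$. Hoeffding's lemma and the choice of $\gamma$ then give $P_aE\le E$ at $x$. If instead $f(x)<\Lambda$, then $P_aE\le e^{\gamma(z\tau-\Lambda)}\le\delta$, because $\Lambda\ge2z\tau$.

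In both cases, the function $W_0=f/(1-2\delta)+E$ satisfies
$$g+P_aW_0\le W_0+\frac{\lambda}{1-2\delta}+\delta.$$

*Safeguard operation.* Here $g(x)>2z$. By Assumption 7.1(iii), the function $W_1=2V+9z^3$ satisfies $g+P_{u_0}W_1\le W_1$.

*Switches.* When control passes to the safeguard, $R<g\le R+1$. From such a state, under any policy, the cost exceeds $R/2$ for at least $R/2$ periods, each with discount weight at least $1/2$. Hence $f\ge R^2/8-\lambda\tau\ge3\Lambda$, and $W_0\ge e^{\gamma\Lambda}\ge W_1$.

When control returns, $g\le2z$. Then $f\le4z^3$ and $E\le1$, so $W_0\le9z^3\le W_1$.

Let $W$ equal $W_0$ or $W_1$ according to the current mode. It is bounded below, and a switch never increases it. Summing the drift inequalities gives
$$\lambda_u\le\frac{\lambda}{1-2\delta}+\delta.$$
Finally, $g\ge1$ and (6) imply $\lambda\ge1$, so the right side is at most $(1+5\delta)\lambda$. □
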